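# Limits of norm convergence for hybrid steepest-descent and projection methods on countable systems of linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, Wen and Lo proved that their hybrid steepest-descent method for infinitely many nonexpansive mappings converges weakly in a Hilbert space when the descent steps are summable. We show that norm convergence can fail even if every mapping is the projection onto a half-space. We construct one system of homogeneous linear inequalities in $\ell^2$, each in at most three variables, whose only solution is $0$. For every nonincreasing sequence of weights, every Lipschitz pseudocontractive descent operator and all summable descent steps in $[0,1)$, the iterates eventually stay away from $0$ for an open dense set of starting points. If the inequalities are grouped in pairs, the same holds for arbitrary weights. Moreover, there is then a starting point from which no sequence of relaxed projections, in any order, converges in norm to the solution. In this last statement pairs cannot be replaced by single inequalities: for every consistent countable family of half-spaces and every starting point, some sequence of underrelaxed projections converges in norm to a solution. For consistent linear equations, the weak convergence theorem does hold with norm convergence.

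**Keywords:** Hybrid steepest-descent method, Mann iteration, linear inequalities, relaxed projection, weak and strong convergence.

**2020 MSC:** 47H09, 47J26, 65K15, 90C34.

## 1. Introduction and formulations

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $D\subset H$, we write $P_D$ for the metric projection and
$$P_D^{\omega}:=(1-\omega)I+\omega P_D,\qquad 0\le\omega\le2,$$
for the relaxed projection. A mapping $F:H\to H$ is *pseudocontractive* if
$$\langle Fx-Fy,x-y\rangle\le\|x-y\|^2,\qquad\forall x,y\in H.$$

Suppose that nonexpansive mappings $T_1,T_2,\dots$ have a nonempty set $\mathcal F$ of common fixed points. The hierarchical variational inequality asks for $x^*\in\mathcal F$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in\mathcal F.\tag{1.1}$$
Ceng, Liou, Wen and Lo [10] studied (1.1) with a system of variational inequalities as a further constraint. Their method combines a steepest-descent step with a Mann step for the products
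$$V_k:=T^1T^2\cdots T^k,\qquad T^j:=(1-\alpha_j)I+\alpha_jT_j,\tag{1.2}$$
of Buong and Phuong [9]. Under the hypotheses recalled in Theorem 2.2, it converges in norm if the descent steps tend to zero and have a divergent sum. It converges weakly if they are summable.

We ask how simple the $T_j$ must be before the second conclusion improves to norm convergence. We take the further constraint to be vacuous and put $T_j=P_{C_j}$, so that $\mathcal F=\bigcap_jC_j$.

*Special case 1.* Each $C_j$ is a hyperplane. Then $\mathcal F$ is the solution set of countably many linear equations.

*Special case 2.* Each $C_j$ is a half-space. For finitely many half-spaces this is the setting of the relaxation method of Agmon [1] and Motzkin and Schoenberg [16].

*Special case 3.* Each $C_j$ is a *wedge*, that is, the intersection of two half-spaces.

For general mappings, failure of norm convergence is classical. Genel and Lindenstrauss [11] gave an example for the Mann iteration, Hundal [12] for alternating projections, and Bauschke, Matoušková and Reich [4] for averaged projections. Recent examples concern Cesàro means of alternating projections [5] and the Douglas–Rachford algorithm [8]. These constructions place the difficulty inside one complicated mapping or one non-polyhedral set. For positive results on more structured sets, see [7].

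For simple sets, failure is known under particular rules for choosing the next set. Products of three orthogonal projections can diverge in a specially chosen order [14, 15]. Closest to our setting, Borodin [6] showed that the greedy algorithm can diverge for an asymmetric dictionary. That algorithm amounts to projecting onto the most distant half-space of a family.

Our aim is to fix the sets first and let the method be chosen afterwards. We obtain a different answer in each of the three cases.

1. For equations, the weak convergence theorem of [10] holds with norm convergence (Theorem 3.11).
2. For half-spaces, one explicit system makes norm convergence to the solution fail from an open dense set of starting points. This holds for all nonincreasing weights, all Lipschitz pseudocontractive $F$ and all summable descent steps in $[0,1)$ (Theorem 3.6). Random projections with nonincreasing positive probabilities fail almost surely on the same system, from an explicit starting point (Theorem 3.9). However, for every consistent countable family of half-spaces and every starting point, some sequence of underrelaxed projections converges in norm to a solution (Theorem 3.10).
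3. For wedges, there is a family and a starting point for which no order and no relaxation parameters give norm convergence to the solution, even if they are chosen with full knowledge of the problem (Theorem 3.7).

As in Hundal's example, our construction follows quarter circles joining consecutive basis vectors. The additional ingredient is a chain of auxiliary variables. It prevents an inequality far along this curve from having an appreciable effect while an earlier one is still violated.

## 2. Preliminaries and algorithms

We write $\rightharpoonup$ for weak convergence, and $t_+:=\max\{t,0\}$. Let $C_1,C_2,\dots$ be closed convex sets with $\mathcal F=\bigcap_jC_j\ne\emptyset$. The explicit method of [10], with $C=H$ and $A=B=0$ in the notation of that paper, takes the following form. We allow slightly wider parameter ranges.

**Algorithm 2.1** ([10, (3.15)]). Let $\alpha_j\in(0,1]$, $\gamma_k\in[0,1)$ and $\lambda_k,\beta_k\in[0,1]$. Define $V_k$ by (1.2) with $T_j=P_{C_j}$. Starting from $x_1\in H$, put
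$$x_{k+1}=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)\big(\beta_kx_k+(1-\beta_k)V_kx_k\big).$$

Set $a_k:=\gamma_k\lambda_k\in[0,1)$ and $h_k:=(1-\gamma_k)(1-\beta_k)\in[0,1]$. We call the $a_k$ the *descent steps*. The iteration becomes
$$x_{k+1}=S_kx_k-a_kFx_k,\qquad S_k:=(1-h_k)I+h_kV_k.\tag{2.1}$$

**Theorem 2.2** ([10, Theorems 3.11 and 3.12], in this setting). *Let $F$ be $\delta$-strongly monotone and $\zeta$-strictly pseudocontractive, with $\delta+\zeta>1$. Suppose that $\alpha_j\in(0,1)$, $\sum_j\alpha_j<\infty$, $\gamma_k,\lambda_k>0$ and $0<\liminf\beta_k\le\limsup\beta_k<1$.*

(i) *If $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, $\lambda_{k+1}-\lambda_k\to0$ and $\liminf\lambda_k>0$, then Algorithm 2.1 converges in norm to the solution of (1.1).*

(ii) *If $\sum_k\gamma_k<\infty$, then it converges weakly to a point of $\mathcal F$.*

Strictly pseudocontractive mappings are Lipschitz and pseudocontractive. Our counterexamples use only these two properties of $F$.

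We also consider a large class of methods without a descent term. A *sweep* is a finite product $P^{\omega_1}_{C_{j_1}}\cdots P^{\omega_q}_{C_{j_q}}$ with distinct indices $j_1,\dots,j_q$ and with $\omega_1,\dots,\omega_q\in[0,2]$.

**Algorithm 2.3.** At step $k$, choose finitely many sweeps $U_{k,l}$ and numbers $h_{k,l}\ge0$, and put
$$x_{k+1}=x_k+\sum_lh_{k,l}(U_{k,l}x_k-x_k).$$

The choices may depend on the sets and on the iterates in any way. Sequential relaxed projections in any order, with arbitrary repetitions, are included. So are finite parallel steps, with or without extrapolation.

The facts in the next lemma are standard; see [3] for background. Part (iv) holds because $I-aF$ is Lipschitz and $(1-a)$-strongly monotone.

**Lemma 2.4.**

(i) *For $\omega\in[0,2]$, the mapping $P_D^\omega$ is nonexpansive, and*
$$\|P_D^\omega z-p\|^2\le\|z-p\|^2-\omega(2-\omega)\operatorname{dist}(z,D)^2,\qquad\forall p\in D.$$

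(ii) *If $D=\{x:\langle x,\nu_j\rangle\le\tau_j,\ 1\le j\le m\}$ is nonempty, then $z-P_Dz=\sum_j\mu_j\nu_j$, where $\mu_j\ge0$ and $\mu_j(\langle P_Dz,\nu_j\rangle-\tau_j)=0$.*

(iii) *$P_{C_1\cap\dots\cap C_m}z\to P_{\mathcal F}z$ in norm as $m\to\infty$.*

(iv) *If $F$ is Lipschitz and pseudocontractive and $0\le a<1$, then $I-aF$ is a bijection of $H$ with a $(1-a)^{-1}$-Lipschitz inverse.*

**Lemma 2.5.** *Let $F$ be $L$-Lipschitz, let $a:=\sum_ka_k<\infty$, and let $p\in\mathcal F$. Any two orbits of (2.1) satisfy*
$$\|x_k-x_k'\|\le e^{La}\|x_1-x_1'\|,\qquad\|x_k-p\|\le e^{La}\big(\|x_1-p\|+a\|Fp\|\big).$$

*Proof.* The mapping $S_k-a_kF$ is $(1+La_k)$-Lipschitz and moves $p$ by $a_k\|Fp\|$. Both estimates follow by iteration. □

**Lemma 2.6.** *Let $\alpha_1,\dots,\alpha_k\in[0,1]$ have sum at most $\sigma$, and let $p\in C_1\cap\dots\cap C_k$. For $x\in H$ put $z_j:=T^{j+1}\cdots T^kx$, with $z_k=x$, and*
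$$\Delta_k(x):=\sum_{j\le k}\alpha_j\operatorname{dist}(z_j,C_j)^2.$$
*Then*
$$\Delta_k(x)\le\|x-p\|^2-\|V_kx-p\|^2,\qquad\sum_{j\le k}\alpha_j\operatorname{dist}(x,C_j)^2\le(1+\sigma)^2\Delta_k(x).$$

*Proof.* The first inequality follows by adding the estimates of Lemma 2.4(i). By the Cauchy–Schwarz inequality,
$$\|x-z_j\|\le\sum_{l\le k}\alpha_l\operatorname{dist}(z_l,C_l)\le(\sigma\Delta_k(x))^{1/2}.$$
Hence $\operatorname{dist}(x,C_j)\le\operatorname{dist}(z_j,C_j)+(\sigma\Delta_k(x))^{1/2}$. Minkowski's inequality gives the second assertion. □

## 3. Counterexamples and convergence criteria

Up to and including Theorem 3.9, $H=\ell^2$. We label its standard basis $\{e_i:i\ge0\}\cup\{f_n:n\ge2\}$ and put $f_1:=0$.

For $i\ge0$ and $3^i\le n<3^{i+1}$, define
$$\phi_n:=\frac{\pi}{4\cdot3^i},\qquad c_n:=\cos\big((n-3^i)\phi_n\big)e_i+\sin\big((n-3^i)\phi_n\big)e_{i+1}.$$
Thus $c_{3^i}=e_i$, and $c_{n+1}$ is obtained by turning $c_n$ through the angle $\phi_n$ in the plane of $e_i$ and $e_{i+1}$. Since $\phi_n\le\pi/4$ and $\sum_n\phi_n^2<\infty$, the numbers
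$$r_n:=\prod_{m\ge n}\cos^2\phi_m$$
are positive and increase to $1$. Put
$$\ell_n:=r_nc_n,\qquad g_n:=\ell_n-\ell_{n+1},\qquad\eta_n:=r_n^2\Big(\frac1{\cos\phi_n}-1\Big)\in(0,1).$$
Then $g_n\in\operatorname{span}\{e_i,e_{i+1}\}$, and $\|g_n\|^2=r_{n+1}^2(1+\cos^4\phi_n-2\cos^3\phi_n)\le1$.

Fix any sequence $M_n\ge1$; the main case is $M_n\equiv1$. Define
$$\kappa_n:=\frac{2^{-n}\eta_n}{n^3M_n},\qquad u_n:=2^{-n}g_n-f_n,\qquad v_n:=\kappa_nf_{n+1}-f_n.$$
Our half-spaces and wedges are
$$D_{2n-1}:=\{x:\langle x,u_n\rangle\le0\},\quad D_{2n}:=\{x:\langle x,v_n\rangle\le0\},\quad W_n:=D_{2n-1}\cap D_{2n}.\tag{3.1}$$
Each inequality involves at most three coordinates. For $n\ge2$, both $\|u_n\|^2$ and $\|v_n\|^2$ lie in $[1,2]$.

We measure the iterates against the vectors
$$w_n:=\ell_n+\sum_{m>n}2^{-m}f_m.$$
They satisfy $\|w_n\|\le1+2^{-n}$ and $w_n\rightharpoonup0$. The first lemma shows that $w_n$ violates exactly one inequality of the system.

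**Lemma 3.1.** *We have $\bigcap_jD_j=\bigcap_nW_n=\{0\}$. Moreover,*
$$\langle u_m,w_n\rangle\le0,\qquad\langle v_m,w_n\rangle\le0\qquad(m\ne n),\tag{3.2}$$
$$\langle u_n,w_n\rangle=-2^{-n}\eta_n,\qquad\langle v_n,w_n\rangle=2^{-n-1}\kappa_n.\tag{3.3}$$

*Proof.* Let $x\in\bigcap_jD_j$ and $s_n:=\langle x,f_n\rangle$. We have $s_1=0$, $\kappa_ns_{n+1}\le s_n$ and $0<\kappa_n<1$. By induction, $s_{n+1}\le s_n\le0$. Since $s_n\to0$, all $s_n$ vanish.

Consequently $\langle x,g_n\rangle\le0$ for every $n$. The sequence $\langle x,\ell_n\rangle$ is therefore nondecreasing, and it tends to $0$. Taking $n=3^i$ shows that $\langle x,e_i\rangle\le0$ for all $i$. For the same $n$,
$$-g_n=(r_{n+1}\cos\phi_n-r_n)e_i+r_{n+1}\sin\phi_n\,e_{i+1},$$
and both coefficients are positive. As $\langle x,-g_n\rangle\ge0$, we get $\langle x,e_i\rangle=0$. Hence $x=0$.

If $m>n$, then
$$\langle u_m,w_n\rangle=2^{-m}(\langle g_m,\ell_n\rangle-1)\le0,\qquad\langle v_m,w_n\rangle=2^{-m-1}\kappa_m-2^{-m}\le0.$$

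If $m<n$, then $\langle v_m,w_n\rangle=0$ and $\langle u_m,w_n\rangle=2^{-m}\langle g_m,\ell_n\rangle$. Let $3^i\le m<3^{i+1}$. In the plane of $e_i$ and $e_{i+1}$, the vectors $c_m$ and $c_{m+1}$ have polar angles $\vartheta\ge0$ and $\vartheta+\phi_m$. The projection of $c_n$ onto this plane is a nonnegative multiple of a unit vector with polar angle in $[\vartheta+\phi_m,\pi/2]$. Therefore
$$0\le\langle c_m,c_n\rangle\le\langle c_{m+1},c_n\rangle.$$
Since $r_m\le r_{m+1}$, this gives $\langle g_m,\ell_n\rangle\le0$ and proves (3.2).

Finally, $\langle g_n,\ell_n\rangle=r_n^2-r_nr_{n+1}\cos\phi_n=-\eta_n$, and (3.3) follows. □

For $N\ge1$ define
$$\Lambda_N(x):=\sup_{n\ge N}\Big(\langle x,w_n\rangle-\frac1n\Big).$$
The terms of the supremum tend to $0$. Thus $\Lambda_N$ is $2$-Lipschitz and
$$0\le\Lambda_N(x)\le(1+2^{-N})\|x\|.\tag{3.4}$$
An index $n\ge N$ that attains the supremum is called *active* for $\Lambda_N(x)$. An active index exists whenever $\Lambda_N(x)>0$. We shall show that, for large $N$, the projection steps under consideration cannot decrease $\Lambda_N$.

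**Lemma 3.2.** *For every $R\ge1$ there is an integer $N(R)\ge9$ with the following property. Let $N\ge N(R)$ and $\|x\|\le R$, and let $n$ be active for $\Lambda_N(x)$. Suppose that*
$$z=x-\sum_m(t_mu_m+t_m'v_m),$$
*where the sum is finite, $\|z\|\le R$, and $0\le t_m\le2R$ for all $m\ge2$. Then*
$$\langle z,u_n\rangle\ge\langle z,v_n\rangle+\frac{2^{-n}}{2n^2}.\tag{3.5}$$

*Proof.* Compare the terms $n$ and $n+1$ in $\Lambda_N(x)$. Since $w_n-w_{n+1}=g_n+2^{-n-1}f_{n+1}$, we obtain
$$\langle x,g_n\rangle\ge\frac1{n(n+1)}-2^{-n-1}R.$$

Every $v_m$ is orthogonal to $g_n$, and $|\langle u_m,g_n\rangle|\le2^{-m}$. If $3^i\le n<3^{i+1}$, then $\langle u_m,g_n\rangle=0$ unless $m\ge3^{i-1}>n/9$. For $n\ge9$, such an $m$ is at least $2$. Hence
$$\langle z,g_n\rangle\ge\langle x,g_n\rangle-2R\sum_{m>n/9}2^{-m}\ge\frac1{n(n+1)}-5R\,2^{-n/9}.$$

Now $u_n-v_n=2^{-n}g_n-\kappa_nf_{n+1}$ and $\kappa_n\le2^{-n}n^{-3}$, so
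$$\langle z,u_n-v_n\rangle\ge2^{-n}\Big(\frac1{n(n+1)}-5R\,2^{-n/9}-\frac R{n^3}\Big).$$
Choose $N(R)\ge9$ so that the bracket is at least $1/(2n^2)$ for all $n\ge N(R)$. □

**Lemma 3.3.** *Let $R\ge1$, $N\ge N(R)$ and $\|x\|\le R$, and let $n$ be active for $\Lambda_N(x)$. Every sweep $U$ over the wedges $W_m$ satisfies $\langle Ux-x,w_n\rangle\ge0$.*

*Proof.* Each factor of $U$ is nonexpansive and fixes $0$, so all intermediate points have norm at most $R$. Suppose that the factor $P^\omega_{W_m}$ is applied at the point $z$. By Lemma 2.4(ii),
$$z-P_{W_m}z=tu_m+t'v_m,\qquad t,t'\ge0,\qquad t'\langle P_{W_m}z,v_m\rangle=0.$$
For $m\ge2$, taking the inner product with $-f_m$ gives $t+t'\le\|z-P_{W_m}z\|\le R$. The factor subtracts $\omega(tu_m+t'v_m)$, and $\omega t\le2R$ when $m\ge2$.

If $m\ne n$, this factor does not decrease $\langle\cdot,w_n\rangle$, by (3.2).

Let $m=n$. Since the indices in a sweep are distinct, Lemma 3.2 applies to the point $P_{W_n}z$. It gives
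$$\langle P_{W_n}z,v_n\rangle<\langle P_{W_n}z,u_n\rangle\le0.$$
Thus $t'=0$. By (3.3), this factor does not decrease $\langle\cdot,w_n\rangle$ either. □

For single half-spaces we need a condition on the weights:
$$\alpha_{2n}\le\theta M_n\alpha_{2n-1}\quad\text{for all }n\text{ and some constant }\theta\ge1.\tag{3.6}$$
Every nonincreasing sequence satisfies (3.6) with $\theta=1$.

**Lemma 3.4.** *Let $C_j=D_j$, and let $\alpha_j\in(0,1]$ satisfy (3.6). Let $R\ge1$, $N\ge\max\{N(R),4\theta R\}$ and $\|x\|\le R$, and let $n$ be active for $\Lambda_N(x)$. Then*
$$\langle V_kx-x,w_n\rangle\ge0\quad\text{for all }k,\tag{3.7}$$
$$\sum_{j\in\{2n-1,2n\}}\alpha_j\langle P_{D_j}x-x,w_n\rangle\ge0.\tag{3.8}$$

*Proof.* All intermediate points in the computation of $V_kx$ have norm at most $R$. Each factor subtracts a nonnegative multiple of one $u_m$ or $v_m$, and the coefficient is at most $R$ when $m\ge2$. Hence (3.5) holds at every intermediate point.

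By (3.2) and (3.3), only $T^{2n}$ can decrease $\langle\cdot,w_n\rangle$. We may therefore assume that $k\ge2n$ and that $T^{2n}$ acts at a point $z$ with $\langle z,v_n\rangle>0$. It produces $z'=z-t'v_n$, where
$$t'\le\alpha_{2n}R,\qquad\langle z',v_n\rangle=(1-\alpha_{2n})\langle z,v_n\rangle\ge0.$$
By (3.5), $\langle z',u_n\rangle\ge2^{-n}/(2n^2)$. The next factor, $T^{2n-1}$, therefore subtracts $tu_n$ with
$$t=\alpha_{2n-1}\frac{\langle z',u_n\rangle}{\|u_n\|^2}\ge\alpha_{2n-1}\frac{2^{-n}}{4n^2}.$$
By (3.3) and (3.6), these two factors change $\langle\cdot,w_n\rangle$ by
$$2^{-n}\eta_nt-2^{-n-1}\kappa_nt'\ \ge\ \alpha_{2n-1}4^{-n}\eta_n\Big(\frac1{4n^2}-\frac{\theta R}{n^3}\Big)\ \ge\ 0.\tag{3.9}$$
This proves (3.7).

If $\langle x,v_n\rangle\le0$, then (3.8) follows from (3.3). Otherwise, (3.5) gives $\langle x,u_n\rangle\ge2^{-n}/(2n^2)$. Write $\alpha_{2n-1}(x-P_{D_{2n-1}}x)=tu_n$ and $\alpha_{2n}(x-P_{D_{2n}}x)=t'v_n$. These coefficients obey the same bounds as above, so (3.9) proves (3.8). □

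The next proposition deals with the descent term. It uses the fact that, for half-spaces and wedges, each $I-S_k$ takes its values in a finite-dimensional space.

**Proposition 3.5.** *Let $F$ be $L$-Lipschitz and pseudocontractive, and let $\sum_ka_k<\infty$. Suppose that $0\in\mathcal F$ and that the mappings $S_k$ in (2.1) satisfy the following conditions:*

(a) *the range of each $I-S_k$ lies in a finite-dimensional subspace;*

(b) *for every $R\ge1$ there is $N$ such that $\Lambda_N(S_kx)\ge\Lambda_N(x)$ for all $k$ and all $\|x\|\le R$.*

*Then the starting points for which $\liminf_k\|x_k\|>0$ form an open dense subset of $H$.*

*Proof.* Openness follows from Lemma 2.5. To prove density, fix $\bar x\in H$ and $\rho\in(0,1]$. By the same lemma, there is $R\ge1$ that bounds every orbit starting within distance $1$ of $\bar x$. Take $N$ from (b), put $c:=\prod_k(1-a_k)>0$, and choose $K$ with
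$$2(LR+\|F0\|)\sum_{k>K}a_k\le\frac{c\rho}4.\tag{3.10}$$

Let $E$ be a finite-dimensional subspace containing the ranges of $I-S_1,\dots,I-S_K$, and let $B:=\{b\in E:\|b\|\le2R\}$. For $\mathbf b=(b_1,\dots,b_K)\in B^K$, define
$$\Psi_1^{\mathbf b}z:=z,\qquad\Psi_{k+1}^{\mathbf b}z:=(I-a_kF)\Psi_k^{\mathbf b}z-b_k\quad(1\le k\le K).$$
By Lemma 2.4(iv), $\Psi^{\mathbf b}_{K+1}$ is a bijection with a $c^{-1}$-Lipschitz inverse. The expressions $\Psi_k^{\mathbf b}z$ and $(\Psi_{K+1}^{\mathbf b})^{-1}z$ are jointly continuous in $(\mathbf b,z)$.

The set $Q:=\{\Psi^{\mathbf b}_{K+1}\bar x:\mathbf b\in B^K\}$ is compact, and $w_n\rightharpoonup0$. We can therefore choose $n=3^i\ge N$ such that
$$r_n\ge\frac34,\qquad\langle q,w_n\rangle-\frac1n\ge-\frac{c\rho}4\quad\text{for all }q\in Q.\tag{3.11}$$
Put
$$z(\mathbf b):=(\Psi^{\mathbf b}_{K+1})^{-1}\big(\Psi^{\mathbf b}_{K+1}\bar x+c\rho e_i\big).$$
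Then $\|z(\mathbf b)-\bar x\|\le\rho$. By Brouwer's theorem, there is $\mathbf b\in B^K$ with
$$b_k=P_B(I-S_k)\Psi_k^{\mathbf b}z(\mathbf b),\qquad1\le k\le K.$$

Let $\{x_k\}$ be the orbit of (2.1) with $x_1=z(\mathbf b)$. We claim that $x_k=\Psi_k^{\mathbf b}x_1$ for $k\le K+1$. Suppose that this holds for some $k\le K$. Since $\|x_k\|\le R$, the vector $(I-S_k)x_k$ lies in $B$ and hence equals $b_k$. Thus $\Psi_{k+1}^{\mathbf b}x_1=S_kx_k-a_kFx_k=x_{k+1}$, which proves the claim.

In particular $x_{K+1}\in Q+c\rho e_i$. Since $\langle e_i,w_n\rangle=r_n$, (3.11) gives $\Lambda_N(x_{K+1})\ge c\rho/2$. By (b),
$$\Lambda_N(x_{k+1})\ge\Lambda_N(x_k)-2a_k(LR+\|F0\|).$$
Together with (3.10), this yields $\Lambda_N(x_k)\ge c\rho/4$ for all $k>K$. By (3.4), $\|x_k\|\ge c\rho/8$ for these $k$. □

We can now prove the main results.

**Theorem 3.6.** *Apply Algorithm 2.1 to the half-spaces $C_j=D_j$ of (3.1), whose intersection is $\{0\}$. Let the weights $\alpha_j\in(0,1]$ be nonincreasing or, more generally, satisfy (3.6).*

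(i) *If $F$ is Lipschitz and pseudocontractive and $\sum_k\gamma_k\lambda_k<\infty$, then $\liminf_k\|x_k\|>0$ for an open dense set of starting points.*

(ii) *For every $\varepsilon>0$ there is a unit vector $x_1$, depending only on $\varepsilon$ and $\theta$, such that every run from $x_1$ with $a_k\equiv0$ satisfies $\|x_k\|\ge1-\varepsilon$ for all $k$.*

*Proof.* The range of $I-S_k$ lies in the span of the first $k$ normal vectors, so condition (a) of Proposition 3.5 holds.

Let $R\ge1$, $\|x\|\le R$ and $N\ge\max\{N(R),4\theta R\}$. If $\Lambda_N(x)>0$, take an active index $n$. By (3.7),
$$\Lambda_N(S_kx)\ge\langle x,w_n\rangle+h_k\langle V_kx-x,w_n\rangle-\frac1n\ge\Lambda_N(x).$$
If $\Lambda_N(x)=0$, then $\Lambda_N(S_kx)\ge\Lambda_N(x)$ by (3.4). Thus (b) holds, and (i) follows.

For (ii), take $R=1$, $N=3^i\ge\max\{N(1),4\theta\}$ and $x_1=e_i$. The orbit stays in the unit ball, so
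$$(1+2^{-N})\|x_k\|\ge\Lambda_N(x_k)\ge\Lambda_N(e_i)\ge r_N-\frac1N.\tag{3.12}$$
Since $r_N\to1$, it suffices to take $i$ large. □

Any given sequence of weights satisfies (3.6) for the choice $M_n=\max\{1,\alpha_{2n}/\alpha_{2n-1}\}$. Hence, when the descent steps are summable, no sequence of weights guarantees norm convergence to a solution for all consistent systems of linear inequalities.

For the next results put
$$x^\circ:=\sum_{i\ge0}2^{-i}e_i.$$
For $N=3^i$ with $i$ sufficiently large,
$$\Lambda_N(x^\circ)\ge2^{-i}r_N-3^{-i}\ge\frac2N.\tag{3.13}$$

**Theorem 3.7.** *Let $\{C_j\}$ be the wedges $W_n$ of (3.1), listed once each in any order. Their intersection is $\{0\}$, and the following statements hold.*

(i) *The conclusion of Theorem 3.6(i) holds for arbitrary weights $\alpha_j\in(0,1]$, under the same assumptions on $F$ and on the descent steps.*

(ii) *There is a dense $G_\delta$ set $\mathcal G\subset H$, containing $x^\circ$, such that every bounded run of Algorithm 2.3 with $x_1\in\mathcal G$ satisfies $\inf_k\|x_k\|>0$. In particular, no run starting in $\mathcal G$ converges in norm to the solution.*

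(iii) *For every $\varepsilon>0$ there is a unit vector from which every run of Algorithm 2.3 with $\sum_lh_{k,l}\le1$ at each step satisfies $\|x_k\|\ge1-\varepsilon$ for all $k$.*

*Proof.* (i) Each $V_k$ is a sweep, and the range of $I-V_k$ lies in the span of $2k$ normal vectors. Repeat the proof of Theorem 3.6(i), using Lemma 3.3 in place of (3.7).

(ii) Let $\mathcal G:=\bigcap_N\{x:\Lambda_N(x)>0\}$. Each set in this intersection is open. It is also dense: for fixed $x$ and $\rho>0$, the term with $n=3^i$ in $\Lambda_N(x+\rho e_i)$ tends to $\rho$ as $i\to\infty$. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$ set. Since $\Lambda_N$ is nonincreasing in $N$, (3.13) shows that $x^\circ\in\mathcal G$.

Suppose that $x_1\in\mathcal G$ and that the run is bounded by $R\ge1$. Take $N\ge N(R)$. If $\Lambda_N(x_k)>0$ and $n$ is active, Lemma 3.3 gives $\langle x_{k+1}-x_k,w_n\rangle\ge0$. Hence $\Lambda_N(x_{k+1})\ge\Lambda_N(x_k)$. By induction and (3.4), $2\|x_k\|\ge\Lambda_N(x_1)>0$ for all $k$.

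(iii) Such a run stays in the unit ball. With $N=3^i\ge N(1)$ and $x_1=e_i$, the preceding argument gives (3.12). Take $i$ large. □

On these two fixed problems, the divergence condition of [10] is exactly the condition for norm convergence from every starting point.

**Corollary 3.8.** *Consider either the half-spaces (3.1) with nonincreasing weights, or the wedges (3.1) with arbitrary weights. Assume the common hypotheses of Theorem 2.2, together with $\gamma_k\to0$, $\lambda_{k+1}-\lambda_k\to0$ and $\liminf\lambda_k>0$. Then Algorithm 2.1 converges weakly to the solution $0$ of (1.1) from every starting point. If $\sum_k\gamma_k=\infty$, the convergence is always in norm. If $\sum_k\gamma_k<\infty$, it is in norm only for a nowhere dense set of starting points.*

*Proof.* Combine Lemma 3.1 with Theorems 2.2, 3.6(i) and 3.7(i). □

Using the weights as sampling probabilities does not restore norm convergence.

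**Theorem 3.9.** *Let $\alpha_j>0$ satisfy $\sum_j\alpha_j=1$ and (3.6). Let $j_1,j_2,\dots$ be independent, with $\mathbb P(j_k=j)=\alpha_j$, and put*
$$x_1=x^\circ,\qquad x_{k+1}=P_{D_{j_k}}x_k.$$
*Then, almost surely, $x_k\rightharpoonup0$ and $\inf_k\|x_k\|>0$.*

*Proof.* By Lemma 2.4(i), $\|x_k\|\le2$ and $\sum_k\|x_{k+1}-x_k\|^2\le4$. Taking expectations gives
$$\sum_k\sum_j\alpha_j\,\mathbb E\operatorname{dist}(x_k,D_j)^2\le4.$$
Almost surely, therefore, $\operatorname{dist}(x_k,D_j)\to0$ for every $j$. All weak cluster points then lie in $\bigcap_jD_j=\{0\}$, so $x_k\rightharpoonup0$.

Take $N=3^i\ge\max\{N(2),8\theta\}$ satisfying (3.13). If $\Lambda_N(x_k)=0$, put $\xi_k:=0$. Otherwise let $n$ be the least active index, and put
$$\xi_k:=\langle x_{k+1}-x_k,w_n\rangle\,\mathbf 1_{\{j_k\in\{2n-1,2n\}\}}.$$
Write $\mathbb E_k$ for conditional expectation given $j_1,\dots,j_{k-1}$. By (3.2), (3.8) and (3.3), respectively,
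$$\Lambda_N(x_{k+1})\ge\Lambda_N(x_k)+\xi_k,\qquad\mathbb E_k\xi_k\ge0,\qquad|\xi_k|\le2^{-N}\|x_{k+1}-x_k\|.$$

The martingale $Y_k:=\sum_{l\le k}(\xi_l-\mathbb E_l\xi_l)$ thus satisfies
$$\mathbb EY_k^2\le4^{1-N},\qquad2\|x_{k+1}\|\ge\Lambda_N(x_{k+1})\ge\frac2N+Y_k.$$
Doob's maximal inequality gives
$$\mathbb P\Big(\inf_k\|x_k\|=0\Big)\le\mathbb P\Big(\sup_k|Y_k|>\frac1N\Big)\le N^24^{1-N}.$$
Let $i\to\infty$. □

We now show that the sets in these examples cannot be made simpler. From here on, $H$ is an arbitrary real Hilbert space. The first result shows that Theorem 3.7(ii) and (iii) have no counterpart for half-spaces. It also shows that Theorem 3.6(ii) needs some restriction on the weights.

**Theorem 3.10.** *Let $C_1,C_2,\dots$ be closed half-spaces with nonempty intersection $\mathcal F$, and let $x_1\in H$.*

(i) *Let $\varepsilon>0$, and let $h_k\in[0,1]$ satisfy $\sum_kh_k=\infty$. There are summable weights $\alpha_j\in(0,1)$ such that the iteration (2.1) with $a_k\equiv0$ satisfies $\|x_k-P_{\mathcal F}x_1\|<\varepsilon$ for all large $k$.*

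(ii) *There are indices $j_k$ and numbers $\omega_k\in(0,1)$ such that the sequence $x_{k+1}=P^{\omega_k}_{C_{j_k}}x_k$ converges in norm to a point of $\mathcal F$.*

*Proof.* (i) Write $C_j=\{x:\langle x,\nu_j\rangle\le\tau_j\}$ with $\|\nu_j\|=1$. By Lemma 2.4(iii), choose $m$ so that $p:=P_{C_1\cap\dots\cap C_m}x_1$ satisfies $\|p-P_{\mathcal F}x_1\|<\varepsilon/2$. By Lemma 2.4(ii),
$$x_1-p=\sum_{j\le m}\mu_j\nu_j,\qquad\mu_j\ge0,\qquad\mu_j(\langle p,\nu_j\rangle-\tau_j)=0.$$

For the moment allow weights $\alpha\in[0,1]^m$, with $\alpha_j=0$ for $j>m$. Fix $K>m$. Then
$$x_K=x_1-\sum_{j\le m}t_j(\alpha)\nu_j,\qquad t_j(\alpha):=\alpha_j\sum_{k=j}^{K-1}h_k\operatorname{dist}(T^{j+1}\cdots T^kx_k,C_j).$$
The functions $t_j$ are continuous and nonnegative, and $t_j(\alpha)=0$ when $\alpha_j=0$. Brouwer's theorem gives $\alpha$, depending on $K$, with
$$\alpha_j=P_{[0,1]}\big(\alpha_j+\mu_j-t_j(\alpha)\big),\qquad1\le j\le m.$$
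If $t_j(\alpha)>\mu_j$, this equation forces $\alpha_j=0$ and hence $t_j(\alpha)=0$, a contradiction. Consequently,
$$t_j(\alpha)\le\mu_j,\qquad\text{and}\qquad t_j(\alpha)<\mu_j\ \Longrightarrow\ \alpha_j=1.\tag{3.14}$$

For $k\ge m$ we have $V_k=V_m$. The residuals $\delta_k:=\|x_k-V_mx_k\|$ are then nonincreasing, because
$$\delta_{k+1}\le\|x_{k+1}-V_mx_k\|+\|x_k-x_{k+1}\|=\delta_k.$$
It follows that
$$\delta_K\sum_{k=m}^{K-1}h_k\le\sum_{k=m}^{K-1}\|x_{k+1}-x_k\|\le\sum_jt_j(\alpha)\le\sum_j\mu_j.$$
Thus $\delta_K\to0$ as $K\to\infty$, even though the weights depend on $K$.

Since $\|x_K-p\|\le\|x_1-p\|$, Lemma 2.6 gives
$$\sum_{j\le m}\alpha_j\operatorname{dist}(x_K,C_j)^2\le2(1+m)^2\|x_1-p\|\,\delta_K\to0.$$
If $t_j(\alpha)<\mu_j$, then $\langle p,\nu_j\rangle=\tau_j$. Using (3.14), we obtain
$$\|x_K-p\|^2=\sum_{j\le m}\big(\mu_j-t_j(\alpha)\big)\langle x_K-p,\nu_j\rangle\le\sum_{j:\,\alpha_j=1}\mu_j\operatorname{dist}(x_K,C_j)\to0.$$

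Fix $K$ with $\|x_K-P_{\mathcal F}x_1\|<\varepsilon$. The point $x_K$ depends only on $\alpha_1,\dots,\alpha_{K-1}$, and it depends on them continuously. Move these weights slightly into $(0,1)$, keeping the strict inequality, and put $\alpha_j=2^{-j}$ for $j\ge K$. The distance to $P_{\mathcal F}x_1$ never increases along the iteration, so (i) follows.

(ii) By (i) with $h_k\equiv1$, finitely many relaxed projections with parameters in $(0,1)$ bring any point arbitrarily close to $\mathcal F$. Concatenating such finite sequences, we arrange that $\operatorname{dist}(x_k,\mathcal F)\to0$. Distances to points of $\mathcal F$ do not increase, so $\|x_l-x_k\|\le2\operatorname{dist}(x_k,\mathcal F)$ for $l\ge k$. The sequence is therefore Cauchy, and its limit lies in $\mathcal F$. □

The last theorem shows that equations cannot replace the inequalities in Corollary 3.8. For a single affine nonexpansive mapping, norm convergence of the Mann iteration is known; see [2]. To handle the changing mappings $V_k$, we use a subsequence argument of the kind introduced by Jones [13].

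**Theorem 3.11.** *Let $C_1,C_2,\dots$ be closed affine subspaces with nonempty intersection $\mathcal F$, and let $F$ be Lipschitz. If*
$$\sum_j\alpha_j<\infty,\qquad\sum_ka_k<\infty,\qquad\sum_kh_k=\infty,$$
*then Algorithm 2.1 converges in norm to a point of $\mathcal F$ from every starting point. In particular, this holds under the hypotheses of Theorem 2.2(ii).*

*Proof.* After a translation, we may assume that $0\in\mathcal F$. Then $Q_j:=I-P_{C_j}$ is an orthogonal projection. Put $\sigma:=\sum_j\alpha_j$.

Fix $K$, and consider the sequence $y_K=x_K$, $y_{k+1}=S_ky_k$. Write $\Delta_k:=\Delta_k(y_k)$ and $s_m:=\sum_{k=K}^mh_k$. Convexity of the squared norm and Lemma 2.6 give
$$\|y_{k+1}\|^2\le\|y_k\|^2-h_k\Delta_k.$$
Hence $\sum_{k\ge K}h_k\Delta_k\le\|y_K\|^2$. By the Abel–Dini theorem, $\sum_{m:\,s_m>0}h_m/s_m=\infty$, so $\liminf_ms_m\Delta_m=0$. Choose a subsequence along which $s_m\Delta_m\to0$ and $y_m\rightharpoonup y$. Along it $\Delta_m\to0$, and Lemma 2.6 gives $Q_jy_m\to0$ for each $j$. Thus $y\in\mathcal F$.

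With the intermediate points $z_j$ of Lemma 2.6, we have
$$y_k-V_ky_k=\sum_{j\le k}\alpha_jQ_jz_j.\tag{3.15}$$
For $K\le k\le m$, the same lemma yields
$$|\langle y_k-V_ky_k,y_m\rangle|\le\sum_{j\le k}\alpha_j\|Q_jz_j\|\,\|Q_jy_m\|\le(1+\sigma)(\Delta_k\Delta_m)^{1/2}.$$
Multiply by $h_k$, sum over $K\le k<m$, and apply the Cauchy–Schwarz inequality. This gives
$$|\langle y_K-y_m,y_m\rangle|\le(1+\sigma)\|y_K\|(s_m\Delta_m)^{1/2}.$$
Along the chosen subsequence, therefore, $\|y_m\|^2\to\langle y_K,y\rangle$. By (3.15), $y_K-y_m$ is orthogonal to $\mathcal F$, so $\langle y_K,y\rangle=\|y\|^2$. The subsequence thus converges to $y$ in norm. Since $\|y_k-y\|$ is nonincreasing, the whole sequence does too.

Finally, nonexpansiveness of $S_k$ gives
$$\sup_{k\ge K}\|x_k-y_k\|\le\sum_{k\ge K}a_k\|Fx_k\|.$$
By Lemma 2.5, the right-hand side tends to $0$ as $K\to\infty$. Hence $\{x_k\}$ is Cauchy, and its limit belongs to the closed set $\mathcal F$. □

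**Remark 3.12.** We have not decided whether a single family of half-spaces can make norm convergence fail for every fixed summable sequence of weights, with no condition such as (3.6). Theorem 3.10(ii) does not exclude this, because its relaxation parameters change during the run. Theorem 3.10(i) shows that, for a fixed starting point and no descent term, the limiting distance to $\mathcal F$ cannot have a positive lower bound independent of the weights.
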